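# The Power Envelope for Mediation and the Price of Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies analytically the power envelope for the no-mediation hypothesis $\mu_1\mu_2=0$, which Van Garderen and Van Giersbergen computed numerically. We work with two independent normal $t$-statistics, with possibly randomized tests that are invariant under sign changes and permutation, and with levels $\alpha$ that are reciprocals of integers. No such test has power above $\alpha\cosh(\mu_1\mu_2)$. Let $z$ be the two-sided critical value and let $\alpha\to0$ with $|\mu_i|=r_iz$. The exact similar test asymptotically attains the envelope of all these tests, similar or not, when $r_1+r_2<1$ or $\max r_i>1$. In the open triangle between the two regions, every similar test loses an unbounded factor. There we find the order of the envelope for every tolerance $\epsilon$ in the similarity requirement. We find its exact constant when similarity is dropped, and for an intermediate range of tolerances. The largest absolute gain from the tolerance is of order $\{\log(1/\alpha)\log(e\alpha/\epsilon)\}^{-1/2}$, provided $\epsilon\ge\alpha^{1+c_0}$ for a small constant $c_0>0$. At the 5% level, a closed formula gives the similar envelope to within 0.0016 at every alternative.

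## 1 Introduction

This paper asks how much power is available for testing mediation, and how much of it is given up by requiring similarity. In the model
$$M=\theta_1X+e_1,\qquad Y=\theta_0X+\theta_2M+e_2,$$
there is no mediation when $\theta_1\theta_2=0$. Under standard conditions the two $t$-statistics are asymptotically independent and normal. This leaves the problem of testing $H_0:\mu_1\mu_2=0$ from $T\sim N(\mu,I_2)$, which is the problem studied here.

The likelihood ratio (LR) test rejects when both $|T_i|$ exceed $z=\Phi^{-1}(1-\alpha/2)$. Its null rejection probability (NRP) at the origin is only $\alpha^2$. Van Garderen and Van Giersbergen (2021), henceforth VG, study tests that reject when $\min|T_i|>g(\max|T_i|)$, with $g$ nondecreasing. When $1/\alpha$ is an integer, exactly one of these tests is similar. We call it the *exact test*. Related constructions go back to Lehmann (1952) and Berger (1989).

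The exact test rejects arbitrarily close to the origin, which exposes it to the criticism of Perlman and Wu (1999). VG therefore allow the NRP to range over $[\alpha-\epsilon,\alpha]$ and select a test by its distance from a computed power envelope. For $\alpha=0.05$ and $\epsilon=10^{-5}$ they report two findings. A single test comes within 0.00614 of the envelope, and dropping similarity raises the envelope by at most about two percentage points. These computations suggest a question about the envelope itself. When can one test attain it, and what is the tolerance $\epsilon$ worth in power?

The closest later work uses other criteria. Miles and Chambaz (2021) show that the exact test maximizes worst-case power, and they compute approximate Bayes tests by linear programming. Hillier, Van Garderen and Van Giersbergen (2024) give the power function of the exact test and propose simpler augmentations of the LR test. Elliott, Müller and Watson (2015) give a general numerical method for power bounds. We know of no analytic description of the envelope of VG or of its dependence on $\epsilon$.

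There are two contributions. Both concern invariant, possibly randomized tests, with $1/\alpha$ an integer.

The first is a pair of formulas. Every test of level $\alpha$ satisfies
$$\text{power}\le\alpha\cosh(\mu_1\mu_2),$$
and the ratio of the exact test's power to this bound tends to one as $\alpha\to0$, at every fixed $\mu$ (Theorem 1). For similar tests there is a sharper formula that is accurate at all $\mu$. It shows that at the 5% level no invariant similar test beats the exact test by more than 0.0016 anywhere (Theorem 2).

The second and main contribution is the price of similarity. Put $|\mu_i|=r_iz$ with $r_1,r_2$ fixed, and let $\Omega=\sqrt{\log(e\alpha/\epsilon)}$. Theorems 1 and 3 give Table 1.

| Alternatives | Envelope divided by the power of the exact test |
|---|---|
| $r_1+r_2<1$ | tends to $1$ |
| $r_1+r_2>1$ and $\max r_i<1$ | of order $(1+z/\Omega)^{2-r_1-r_2}$ |
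| $\max r_i>1$ | tends to $1$ |

*Table 1. Behavior as $\alpha\to0$, uniformly in $0\le\epsilon\le\alpha$.*

In the middle row, even a tolerance of $\epsilon=\alpha/\log(1/\alpha)$ raises power by an unbounded factor. Theorem 4 gives the corresponding result for absolute differences in power.

The tools are classical: Chebyshev's rearrangement inequality, a covariance bound of Grüss type, Esseen's smoothing method, and the duality between Fejér's kernel and equally spaced point masses. Maximizing power over similar tests is a transport problem with a capacity constraint, in the sense of Korman and McCann (2012). For quadratic cost they show that two diagonal blocks are optimal and that four are not. Their example is a reason to expect only approximate optimality from the exact test.

Section 2 sets up the problem. Sections 3 and 4 contain the main results. Section 5 shows that the conclusion at fixed alternatives fails for three or more coefficients, and Section 6 gives numerical values.

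## 2 Theory

**Assumption 1.** $T\sim N(\mu,I_2)$ and $1/\alpha\in\{2,3,\dots\}$.

Write $a=|\mu_1|$ and $b=|\mu_2|$. Let $Z$ be standard normal, with density $\varphi$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

A test is a measurable function $\psi:\mathbb R^2\to[0,1]$. It is *invariant* if it is even in each argument and symmetric. Its power is then a function $\pi_\psi(a,b)$, and $\mathrm{NRP}_\psi(\nu)=\pi_\psi(|\nu|,0)$.

**Definition 1.** For $0\le\epsilon\le\alpha$, let $\Psi_\epsilon$ be the set of invariant tests with $\alpha-\epsilon\le\mathrm{NRP}_\psi(\nu)\le\alpha$ for all $\nu$. The *power envelope* is
$$\bar\pi_\epsilon(a,b)=\sup_{\psi\in\Psi_\epsilon}\pi_\psi(a,b).$$

So $\bar\pi_0$ is the envelope of the similar tests, and $\bar\pi_\alpha$ is the envelope with no similarity requirement. VG define their envelope over the subclass $\Gamma_{\alpha,\epsilon}$ of tests with a nondecreasing boundary $g$, but they compute it over arbitrary invariant unions of grid cells. Definition 1 corresponds to the computed version. Our upper bounds apply to $\Gamma_{\alpha,\epsilon}$ as well, and Proposition 1 gives a lower bound within that class.

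### 2.1 Scaled $p$-Values and Profiles

The likelihood ratio of $|Z+a|$ to $|Z|$, and the power of the usual two-sided test, are
$$f_a(t)=e^{-a^2/2}\cosh(at),\qquad \beta(a)=\Phi(a-z)+\Phi(-a-z).$$
The addition formula for $\cosh$ gives
$$f_af_b=\tfrac12e^{ab}f_{a+b}+\tfrac12e^{-ab}f_{a-b}.\tag{1}$$

Let $u(t)=2\Phi(-|t|)/\alpha$ be the $p$-value in units of $\alpha$. We regard even functions of $t$ as functions of $u\in(0,1/\alpha]$, and write $(u,v)=(u(t_1),u(t_2))$. The density of $u(Z+a)$ is $q_a=\alpha f_a$, which is nonincreasing in $u$.

The LR test rejects on $(0,1]^2$. The exact test rejects on the squares $(j-1,j]^2$, $1\le j\le1/\alpha$. Their powers are
$$\pi_{LR}=\beta(a)\beta(b),\qquad \pi_*=\sum_{j=1}^{1/\alpha}\int_{j-1}^jq_a\int_{j-1}^jq_b.$$

The *profile* of an invariant test is
$$w(t)=\frac1\alpha\int\psi(t,s)\varphi(s)\,ds=\int_0^{1/\alpha}\psi(u,v)\,dv.$$
Then $\mathrm{NRP}_\psi=\alpha\,(w*\varphi)$. With $\eta=\epsilon/\alpha$, membership of $\Psi_\epsilon$ means
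$$1-\eta\le w*\varphi\le1.\tag{2}$$
By completeness of the normal family, $\psi\in\Psi_0$ if and only if $w=1$ almost everywhere. The exact test has this profile.

**Lemma 1.** *For an invariant test and square-integrable $m_1,m_2$,*
$$\iint\psi\,m_1(u)m_2(v)\,du\,dv=\int m_1m_2w\,du-\frac12\iint\psi\,\{m_1(u)-m_1(v)\}\{m_2(u)-m_2(v)\}\,du\,dv.$$
*The last integral is nonnegative if $m_1$ and $m_2$ are nonincreasing.*

**Proof.** Expand the product and use the symmetry of $\psi$. If both functions are nonincreasing, the two differences never have opposite signs. ∎

### 2.2 Near Similar Profiles

Completeness is unstable: condition (2) controls $w$ only on scales longer than $1/\Omega$, where
$$\Omega=\sqrt{\log(e/\eta)}\in[1,\infty].$$
The next lemma is proved in Appendix A.

**Lemma 2.** *Let $w\ge0$ be bounded and satisfy (2).*

*(a) For every integrable $W$ with finite total variation $V(W)$,*
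$$\Big|\int W(t)\{w(t)-1\}\,dt\Big|\le\frac C\Omega\{\|W\|_1+V(W)\},$$
*where $C$ is absolute.*

*(b) If $\eta>0$, $\Omega\to\infty$ and $I$ is an interval of length $o(1/\Omega)$, then $\int_Iw\,dt\le(1+o(1))\sqrt2\,\pi/\Omega$, uniformly in $w$.*

## 3 The Power Envelope

### 3.1 All Invariant Tests

**Theorem 1.** *Under Assumption 1, for all $a,b\ge0$ and $0\le\epsilon\le\alpha$,*
$$\{1-\beta(a+b)\}\,\alpha\cosh(ab)\le\pi_*(a,b)\le\bar\pi_\epsilon(a,b)\le\min\{\alpha\cosh(ab),\,\beta(a),\,\beta(b)\}.$$
*Moreover,*
$$\frac{\pi_*(a,b)}{\bar\pi_\epsilon(a,b)}\ge\max\{1-\beta(a+b),\ \beta(a),\ \beta(b)\}.\tag{3}$$

**Proof.** Apply Lemma 1 to $q_a,q_b$ and use (1). This gives
$$\pi_\psi(a,b)=\tfrac12e^{ab}\,\mathrm{NRP}_\psi(a+b)+\tfrac12e^{-ab}\,\mathrm{NRP}_\psi(a-b)-\tfrac12\iint\psi\,\{q_a(u)-q_a(v)\}\{q_b(u)-q_b(v)\}.\tag{4}$$
Hence $\pi_\psi\le\alpha\cosh(ab)$.

Next, $t\mapsto E\psi(t,Z+b)$ is an even test of $\mu_1=0$ with level $\alpha$. The Neyman–Pearson lemma for $|T_1|$ gives $\pi_\psi\le\beta(a)$, and likewise $\pi_\psi\le\beta(b)$.

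For the lower bound, monotonicity gives $\pi_*\ge\sum_jq_a(j)q_b(j)\ge\int_1^{1/\alpha}q_aq_b$. By (1),
$$\int_1^{1/\alpha}q_aq_b\,du=\frac\alpha2\Big[e^{ab}\{1-\beta(a+b)\}+e^{-ab}\{1-\beta(a-b)\}\Big],\tag{5}$$
and $\beta(a-b)\le\beta(a+b)$. Inequality (3) follows from these bounds and $\pi_*\ge\beta(a)\beta(b)$. ∎

The right side of (3) tends to one if $z-a-b\to\infty$ or $\max(a,b)-z\to\infty$. This proves the first and last rows of Table 1. In particular, the exact test is asymptotically uniformly most powerful invariant on bounded sets of alternatives, in the sense of power ratios.

Identity (4) shows why one test can serve all these alternatives. Whatever $(a,b)$ may be, a test should use up its level and reject close to the diagonal. The identity also has a converse, proved in Appendix B.

**Corollary 1.** *Let $\alpha\to0$, and let $\psi=\psi_\alpha$ be invariant tests of level $\alpha$. Suppose that $\pi_\psi(a,a)/\bar\pi_\alpha(a,a)\to1$ for every $a$ in some nonempty open subinterval of $(0,\infty)$. Then $\mathrm{NRP}_\psi(\nu)/\alpha\to1$ for every fixed $\nu$. Under $\mu=0$, the law of $(|T_1|,|T_2|)$ given rejection converges to that of $(|Z|,|Z|)$.*

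So optimality forces the feature to which VG object. Tests that accept on a fixed neighborhood of the origin cannot attain the envelope on any interval of the diagonal.

### 3.2 Similar Tests

Define
$$\Pi_\alpha(a,b)=\beta(a)\beta(b)+\frac\alpha2\Big[e^{ab}\{1-\beta(a+b)\}+e^{-ab}\{1-\beta(a-b)\}\Big].\tag{6}$$

**Theorem 2.** *Under Assumption 1, for all $a,b\ge0$,*
$$\pi_*(a,b)\le\bar\pi_0(a,b)\le\Pi_\alpha(a,b)\le\pi_*(a,b)+\frac1{9z^2}.$$
*For $\alpha=0.05$, the term $1/(9z^2)$ can be replaced by $0.0016$.*

The proof is in Appendix B. The bound needs no grid of alternatives and no restriction on the shape of the critical region beyond invariance.

## 4 The Price of Similarity

### 4.1 Relative Power

It remains to treat the open triangle
$$\mathcal T=\{(r_1,r_2):r_1<1,\ r_2<1,\ r_1+r_2>1\}.$$
For a point of $\mathcal T$, put $R=r_1+r_2$ and $\Delta=r_2-r_1$, and define
$$J=\int_{-\infty}^\infty\Big(\frac{\cosh\Delta s}{\cosh s}\Big)^{1/(R-1)}\cosh s\,ds,\qquad\kappa=\frac{(1-r_1)(1-r_2)}{2-R}\,(2J)^{R-1}.$$
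The integral is finite because $R+|\Delta|<2$.

**Theorem 3.** *Fix $(r_1,r_2)\in\mathcal T$. Under Assumption 1, let $\alpha\to0$ and evaluate all powers at $(a,b)=(r_1z,r_2z)$.*

*(i) Uniformly in $0\le\epsilon\le\alpha$, with constants depending only on $(r_1,r_2)$,*
$$\bar\pi_\epsilon\asymp(1+z/\Omega)^{2-R}\,\pi_{LR}.$$

*(ii) In each of the following two cases, $\bar\pi_\epsilon\sim\kappa\,(\gamma z)^{2-R}\,\pi_{LR}$:*
$$\gamma=\sqrt{2\pi}\ \text{ if }\epsilon=\alpha;\qquad\gamma=\frac{\sqrt2\,\pi}\Omega\ \text{ if }\Omega\to\infty\text{ and }\Omega/z\to0.$$

*(iii) No sequence of invariant tests of level $\alpha$ has $\pi_\psi/\bar\pi_\alpha\to1$ at two different diagonal points $(r,r)$ of $\mathcal T$.*

Taking $\epsilon=0$ in (i) shows that $\pi_{LR}\le\pi_*\le\bar\pi_0\le C\pi_{LR}$, which completes Table 1. On $\mathcal T$ the ratio $\bar\pi_\epsilon/\bar\pi_0$ therefore tends to infinity if and only if $\epsilon=\alpha^{1+o(1)}$. As an example of (ii), at $r_1=r_2=3/4$ we have $J=\pi$ and $\bar\pi_\alpha\sim\frac18(2\pi)^{3/4}\sqrt z\,\pi_{LR}$.

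The proof is in Appendix C. Its idea is that, for these alternatives, most of the power comes from values of $|T_i|$ in a window of width about $1/z$ near $z$. A similar test has $w=1$ in that window. Condition (2) only fixes averages of $w$ over lengths of about $1/\Omega$, so a near similar test can raise $w$ there to about $z/\Omega$.

The tests constructed for (ii) are randomized and depend on the alternative. When $\epsilon/\alpha$ is fixed, one monotone boundary attains the right order throughout $\mathcal T$. Let
$$N=\lceil1/(\alpha-\epsilon/2)\rceil,\qquad L=\lfloor\eta z\rfloor.$$
Divide $(0,1]$ into $N$ equal cells and merge cells $L+1,\dots,2L$ into one. Reject when the two $p$-values fall in the same cell. Up to a null set, this is a $g$-test with a nondecreasing step boundary. Write $\pi_g$ for its power.

**Proposition 1.** *Under Assumption 1, fix $\eta\in(0,1]$ and let $\epsilon=\eta\alpha$. For small $\alpha$ this test belongs to $\Gamma_{\alpha,\epsilon}$. At $(r_1z,r_2z)$, the lower limit of $\pi_g/\bar\pi_\alpha$ as $\alpha\to0$ is positive for each $(r_1,r_2)\in\mathcal T$. It is at least $1-\eta/2$ if $r_1+r_2<1$ or $\max r_i>1$.*

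Thus the relaxation of VG admits a single test that is within a constant factor of the unrestricted envelope at each point of the three regions. No invariant similar test has this property.

### 4.2 Absolute Power

Power tends to zero inside $\mathcal T$. At its vertex $(1,1)$ power is of order one, and the tolerance again enters through $\Omega$.

**Theorem 4.** *There are absolute constants $c,C,c_0>0$ such that, under Assumption 1, for all sufficiently small $\alpha$ and all $0<\epsilon\le\alpha$,*
$$\frac c{z\Omega}-\frac C{z^2}\le\sup_{a,b}\{\bar\pi_\epsilon(a,b)-\bar\pi_0(a,b)\}\le\frac C{z\Omega}+\frac C{z^2}.$$
*In particular, for $\alpha^{1+c_0}\le\epsilon\le\alpha$ the supremum is of order*
$$\{\log(1/\alpha)\,\log(e\alpha/\epsilon)\}^{-1/2}.$$

The proof is in Appendix D. Theorems 2 and 4 separate two effects. Choosing the best similar test for each alternative gains at most $O(1/z^2)$ over the exact test. Relaxing similarity by any fixed fraction of $\alpha$ gains order $1/z$, the same order as dropping it altogether.

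## 5 Higher Dimensions

Let $T\sim N(\mu,I_K)$ and $H_0:\mu_1\cdots\mu_K=0$. Define $\bar\pi_0$ and $\bar\pi_\alpha$ as before, using tests invariant under all sign changes and permutations. For $K=2$, Theorem 1 shows that similarity is asymptotically free at every fixed alternative. This fails for every longer chain.

**Proposition 2.** *For each $K\ge3$ and each sufficiently small fixed $a>0$, we have $\liminf_{\alpha\to0}\bar\pi_\alpha/\bar\pi_0>1$ at $\mu=(a,\dots,a)$.*

**Proof.** Let $\psi$ be similar. By completeness, integrating any one coordinate of $\psi$ against $\varphi$ gives $\alpha$ almost everywhere. Expand $\prod_k\{1+(f_a(T_k)-1)\}$ and use the arithmetic-geometric mean inequality:
$$\pi_\psi-\alpha=E_0\Big[\psi\prod_k\{f_a(T_k)-1\}\Big]\le\alpha E|f_a(Z)-1|^K=O(\alpha a^{2K}).$$

Now take a short interval $I$ around a point $s>1$, and put $p_\nu=P(|Z+\nu|\in I)$. When all $|T_k|$ lie in $I$, reject with probability $\alpha/(p_0\sup_\nu p_\nu^{K-1})$. For small $\alpha$ this is an invariant test of level $\alpha$. Its power divided by $\alpha$ does not depend on $\alpha$, and as $I$ shrinks it tends to
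$$f_a(s)^K\big/\sup_\nu f_\nu(s)^{K-1}.\tag{7}$$
With $s^2=1+x$ and $x$ small,
$$\log f_\nu(s)=\nu^2x/2-\nu^4/12+O(x\nu^4+\nu^6).$$
A maximizing $\nu$ solves $\nu=s\tanh(\nu s)$, so $\nu^2=O(x)$ and the maximum is $3x^2/4+O(x^3)$. For $x=Ka^2/\{3(K-1)\}$, the logarithm of (7) is therefore $Ka^4/\{12(K-1)\}+O(a^6)$. Since $2K\ge6$, this exceeds the relative gain of every similar test when $a$ is small. ∎

## 6 Numerical Illustration

Table 2 evaluates the formulas for $K=2$, $\alpha=0.05$ and $a=b$. By Theorem 2, both the similar envelope and the power of the exact test lie at most 0.0016 below $\Pi_\alpha$. The last row bounds every invariant test of level 5%, and is tight near the origin.

| $a=b$ | 0.5 | 1 | 1.5 | 2 | 2.5 | 3 |
|---|---|---|---|---|---|---|
| LR test | 0.0063 | 0.0289 | 0.1044 | 0.2663 | 0.4976 | 0.7239 |
| $\Pi_\alpha(a,a)$ | 0.0514 | 0.0706 | 0.1422 | 0.2949 | 0.5130 | 0.7293 |
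| Upper bound of Theorem 1 | 0.0516 | 0.0772 | 0.2398 | 0.5160 | 0.7054 | 0.8508 |

*Table 2. Power and power bounds at the 5% level.*

## 7 Conclusion

For two coefficients and small levels, the exact test attains the invariant envelope against both weak and strong alternatives. In between, similarity costs an unbounded factor. The part of this loss that a tolerance $\epsilon$ recovers is governed by $\sqrt{\log(e\alpha/\epsilon)}$, so an envelope computed with a tiny tolerance need not be close in ratio to the similar envelope.

Theorems 1 and 2 apply at conventional levels. Theorems 3 and 4 are asymptotic in $z$, which grows slowly, and are not offered as approximations at 5%. We have not determined the constant in Theorem 3(i) outside the two cases in (ii), nor the full behavior on the edges of $\mathcal T$. The lower bounds in Theorems 3(ii) and 4 are not claimed for monotone boundaries.

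## Appendix A. Profiles

**Proof of Lemma 2.** If $\eta=0$, then $w=1$ and (a) is trivial. Assume $\eta>0$. For a smooth nonzero $\vartheta\ge0$ supported in $[-\frac12,\frac12]$, put
$$k(t)=\frac{|\int\vartheta(\xi)e^{it\xi}d\xi|^2}{2\pi\int\vartheta^2}.$$
This is an even Schwartz probability density, and its characteristic function $\hat k$ is supported in $[-1,1]$. We have $k(0)>0$, and $k(0)$ can be made arbitrarily close to $1/(2\pi)$.

For $\omega\ge1$ let $k_\omega(t)=\omega k(\omega t)$. Then $k_\omega=\varphi*m$, where $\hat m(\xi)=\hat k(\xi/\omega)e^{\xi^2/2}$ and $\int m=1$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|m\|_1\le C(\|\hat m\|_2+\|\hat m'\|_2)\le C_k\,\omega^{3/2}e^{\omega^2/2}.$$
Since $\eta=e^{1-\Omega^2}$, condition (2) gives
$$|w*k_\omega-1|=|(w*\varphi-1)*m|\le C_k\,\omega^{3/2}e^{\omega^2/2-\Omega^2}.\tag{8}$$

(a) Fix $k$ and take $\omega=\Omega$, so that (8) is at most $C/\Omega$. Because $w\ge0$ and $k$ is bounded below near zero, $\int_Iw\le C/\Omega$ for every interval $I$ of length $1/\Omega$. The unit step function differs from its convolution with $k_\Omega$ by at most $C(1+\Omega|t|)^{-2}$. Writing $W$ as an integral of translated steps against $dW$, we get
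$$\int|W-W*k_\Omega|\,w\le C\,V(W)\sup_x\int\frac{w(t)\,dt}{(1+\Omega|t-x|)^2}\le\frac{C\,V(W)}\Omega.$$
By (8), $\int(W*k_\Omega)\,w=\int W\,(w*k_\Omega)$ differs from $\int W$ by at most $C\|W\|_1/\Omega$.

(b) Take $\omega=(1-\delta)\sqrt2\,\Omega$ with $\delta\in(0,1)$ fixed, so that (8) tends to zero. Evaluating $w*k_\omega$ at a point of $I$ gives $\omega\{k(0)-o(1)\}\int_Iw\le1+o(1)$. Now let $\delta\to0$ and $k(0)\to1/(2\pi)$. ∎

The next lemma extends a test to one with a prescribed profile.

**Lemma 3.** *Let $\psi_1\le1-\delta$ be an invariant test with profile $w_1$. Let $w\ge w_1$ be even, put $D=w-w_1$, and suppose $0<\alpha\|w\|_\infty^2\le\delta\,ED(Z)$. Then some invariant test $\psi\ge\psi_1$ has profile $w$.*

**Proof.** Take $\psi=\psi_1+\alpha D(t_1)D(t_2)/ED(Z)$. The added term is at most $\delta$ and has profile $D$. ∎

Below, $h=\varphi/(1-\Phi)$ is the normal hazard rate. It is increasing and satisfies $t<h(t)<t+\min(1,1/t)$ for $t>0$. Also $(\log u)'=-h$ on $(0,\infty)$.

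## Appendix B. Proofs for Section 3

**Proof of Corollary 1.** Define measures $Q_\alpha(\cdot)=\alpha^{-1}E_0[\psi\,1\{(|T_1|,|T_2|)\in\cdot\}]$. For every $\nu$ and $i=1,2$,
$$\int f_\nu(t_i)\,dQ_\alpha=\mathrm{NRP}_\psi(\nu)/\alpha\le1.$$
Since $f_{\nu+1}(t)/f_\nu(t)\to\infty$ as $t\to\infty$ for $\nu\ge0$, the measures are tight and each $f_\nu(t_i)$ is uniformly integrable. Let $Q$ be a weak limit point.

By Theorem 1, $\pi_\psi(a,a)/\alpha\to\cosh(a^2)$ on the given interval. Then (4) forces
$$\int f_{2a}(t_1)\,dQ=1,\qquad\int\{f_a(t_1)-f_a(t_2)\}^2dQ=0.$$
The second equation puts $Q$ on the diagonal. The entire function $\nu\mapsto\int f_\nu(t_1)\,dQ$ equals one on an interval, hence everywhere. So the symmetrized marginal of $Q$ has moment generating function $e^{\nu^2/2}$, and $Q$ is the law of $(|Z|,|Z|)$. Both claims follow. ∎

**Proof of Theorem 2.** Write $q_a=d_a+m_a$, where $m_a=\min\{q_a,q_a(1)\}$. Then $d_a\ge0$ is supported in $(0,1]$, and $\int d_a+q_a(1)=\beta(a)$. For any invariant test,
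$$\iint\psi\,d_a(u)d_b(v)\le\int d_a\int d_b,\qquad\iint\psi\,d_a(u)m_b(v)\le q_b(1)\int d_aw.$$
The second bound also holds with $a$ and $b$ exchanged. Lemma 1 gives $\iint\psi\,m_a(u)m_b(v)\le\int m_am_bw$. Put
$$A=q_b(1)d_a+q_a(1)d_b+m_am_b.$$
By (5), $\int d_a\int d_b+\int A=\beta(a)\beta(b)+\int_1^{1/\alpha}q_aq_b=\Pi_\alpha$. Adding the four bounds yields
$$\pi_\psi(a,b)\le\Pi_\alpha(a,b)+\int_0^{1/\alpha}A\,(w-1)\,du.\tag{9}$$
For similar tests $w=1$, so $\bar\pi_0\le\Pi_\alpha$.

Next, $\Pi_\alpha-\pi_*$ is the sum over $j\ge2$ of the covariances of $q_a$ and $q_b$ under the uniform law on $[j-1,j]$. The function $q_a$ is convex in $u$, because $-dq_a/du$ is a nonnegative multiple of $\sinh(at)/\varphi(t)$, which is nondecreasing in $t$.

A continuous convex nonincreasing function on $[0,1]$ with total decrease $d$ equals a constant plus $d$ times a mixture of the functions $(1-x/s)^+$, $0<s\le1$. Each of these has variance $s/3-s^2/4\le1/9$. So the function has standard deviation at most $d/3$. By Cauchy–Schwarz, convexity and telescoping,
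$$\Pi_\alpha-\pi_*\le\frac19\sum_{j=2}^{1/\alpha}\{q_a(j-1)-q_a(j)\}\{q_b(j-1)-q_b(j)\}\le\frac19\{q_a(1)-q_a(2)\}\,q_b(1).\tag{10}$$
Since $q_a(1)=\{\varphi(z-a)+\varphi(z+a)\}/h(z)\le1/z$, the general bound follows.

For $\alpha=0.05$, let $z'=\Phi^{-1}(0.95)$ and $A_0=\frac\alpha2e^{z^2/2}<0.17065$. Then
$$q_a(1)-q_a(2)\le A_0\,e^{-(a-z)^2/2}\{1-e^{-a(z-z')}\}.$$
The logarithm of the factor multiplying $A_0$ has second derivative at most $-1$. At $a=2.26$ the factor is $0.4869\ldots$ and its logarithmic derivative is $0.0034\ldots$, so the factor is always below $0.4871$. Treating $b\le1$ and $b\ge1$ separately gives
$$q_b(1)=A_0\{e^{-(b-z)^2/2}+e^{-(b+z)^2/2}\}\le1.013A_0.$$
So (10) is at most $0.17065^2\times0.4871\times1.013/9<0.0016$. ∎

## Appendix C. Proofs of Theorem 3 and Proposition 1

Constants in this appendix may depend on $(r_1,r_2)$.

**Step 1. The densities.** Concavity of $\log u(t)$ gives $t-z\le-(\log u)/h(z)$ for $t\ge0$. Hence
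$$q_a(u)/q_a(1)\le2e^{a(t-z)}\le2u^{-a/h(z)}.\tag{11}$$
Uniformly for $|\log u|\le2\log z$, we have $t=z-(\log u)/z+o(1/z)$ and $h(t)\sim z$. On this range, with $a=r_1z$,
$$q_a(u)/q_a(1)=(1+o(1))\,u^{-r_1}.\tag{12}$$
The same holds for $b=r_2z$. By dominated convergence,
$$\pi_{LR}\sim\frac{q_a(1)q_b(1)}{(1-r_1)(1-r_2)}.\tag{13}$$

**Step 2. Localization.** Let $\lambda\ge1$ satisfy $\lambda\asymp1+z/\Omega$. For $\psi\in\Psi_\epsilon$, written in the coordinates $(u,v)$, put $\chi_\psi(x,y)=\psi(\lambda x,\lambda y)$ and extend it by zero to $(0,\infty)^2$.

For $j\in\mathbb Z$, let $I_j$ be the interval of $t\ge0$ on which $\lambda e^j\le u(t)<\lambda e^{j+1}$. On $I_j$ we have $t\le z+|j|$. Apply Lemma 2(a) to $W=|u'|1_{I_j}$. Here $|u'|=hu=2\varphi/\alpha$ is monotone, so
$$\|W\|_1\le\lambda e^{j+1},\qquad V(W)\le2\lambda e^{j+1}(z+|j|+1).$$
It follows that $\int_{\lambda e^j}^{\lambda e^{j+1}}w\,du\le C(1+|j|)\lambda^2e^j$. Using this bound in each coordinate, and $\chi_\psi\le1$, we obtain
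$$\int_{e^j}^{e^{j+1}}\!\!\int_{e^k}^{e^{k+1}}\chi_\psi\le C(1+|j|+|k|)\,e^{\min(j,\,k,\,j+k)}.$$

The point $(r_1,r_2)$ is interior to the triangle with vertices $(1,0)$, $(0,1)$ and $(1,1)$. The exponents $r_i'=r_iz/h(z)$ in (11) equal $r_i+O(z^{-2})$. So for small $\alpha$,
$$\min(j,k,j+k)-r_1'j-r_2'k\le-c(|j|+|k|).$$
Also $\lambda^{r_i-r_i'}\to1$, because $1\le\lambda\le Cz$. For fixed $H>1$, use (12) on $[1/H,H]^2$, and sum (11) over the cells that meet its complement. This gives
$$\frac{\pi_\psi}{q_a(1)q_b(1)\lambda^{2-R}}=\iint_{[1/H,H]^2}\chi_\psi\,x^{-r_1}y^{-r_2}\,dx\,dy+O(H^{-c})+o(1),\tag{14}$$
uniformly in $\epsilon$ and $\psi\in\Psi_\epsilon$. With (13), this proves the upper bound in (i).

**Step 3. The upper bound in (ii), and (iii).** Take $\lambda=\gamma z$. The range $\lambda/H\le u\le\lambda H$ corresponds to an interval $I\subset(0,\infty)$ near $z$, of length $O(1/z)$. We have $\int_Iw\,dt\le(1+o(1))\gamma$. If $\epsilon=\alpha$, this follows by evaluating $w*\varphi\le1$ at a point of $I$. In the other case it is Lemma 2(b). Therefore
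$$\iint_{[1/H,H]^2}\frac{\chi_\psi}x\,dx\,dy\le\frac1\lambda\int_{\lambda/H}^{\lambda H}w\,\frac{du}u=\frac1\lambda\int_Iwh\,dt\le1+o(1).\tag{15}$$

Consider the problem of maximizing $\iint\chi\,x^{-r_1}y^{-r_2}$ over symmetric $\chi:(0,\infty)^2\to[0,1]$ with $\iint\chi/x\le1$. Substitute $x=\rho e^s$ and $y=\rho e^{-s}$. Since $\chi$ is even in $s$, the problem becomes
$$\text{maximize }\ 2\iint\chi\,\rho^{1-R}\cosh(\Delta s)\,d\rho\,ds\quad\text{subject to }\ 2\iint\chi\cosh s\,d\rho\,ds\le1.$$
By the Neyman–Pearson lemma, the solution is almost everywhere unique and equals
$$\chi^*=1\Big\{\rho\le\frac1{2J}\Big(\frac{\cosh\Delta s}{\cosh s}\Big)^{1/(R-1)}\Big\}.$$
Integrating over $\rho$ gives the value $(2J)^{R-1}/(2-R)$. By scaling, replacing the constraint bound $1$ by $B$ multiplies the value by $B^{2-R}$. Now (13)–(15) give the upper bound in (ii), on letting $\alpha\to0$ and then $H\to\infty$.

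Step 4 shows that this bound is attained, and (iii) then follows. Indeed, suppose that one sequence attains $\bar\pi_\alpha$ at two diagonal points. The scale $\lambda=\sqrt{2\pi}\,z$ is the same for both. By (14) and (15), a weak-* limit point of $\chi_\psi$ solves both limit problems. This is impossible, because for $\Delta=0$ different values of $R$ give different solutions $\chi^*$.

**Step 4. The lower bound in (ii).** Fix $H$ large and $\delta\in(0,1)$. Put
$$\chi=(1-\delta)\chi^*1_{[1/H,H]^2},\qquad B=\iint\chi/x\in(0,1),\qquad\psi_1(u,v)=\chi(u/\lambda,v/\lambda).$$
By (12), the power of $\psi_1$ is asymptotic to $q_a(1)q_b(1)\lambda^{2-R}\iint\chi\,x^{-r_1}y^{-r_2}$. It suffices to find $\psi\in\Psi_\epsilon$ with $\psi\ge\psi_1$, since we can then let $H\to\infty$ and $\delta\to0$.

The profile $w_1$ of $\psi_1$ is supported on $\pm I$ and is at most $H\lambda$. As in (15), $\int_Iw_1\,dt=(B+o(1))\gamma$.

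If $\epsilon=\alpha$, then $w_1*\varphi\le(B+o(1))\gamma\varphi(0)<1$ for small $\alpha$. So $\psi_1$ itself is in $\Psi_\alpha$.

Now let $\Omega\to\infty$ with $\Omega=o(z)$. Fix $\sigma\in(B,1)$, and let $G(t)=\Phi(t/s_0)$, where $s_0^2/(1+s_0^2)=\sigma^2$. Let $F$ be the periodization of $w_11_I/G$, with period $\tau$ chosen so that $F$ has mean $1-\eta/2$. Since $G\to1$ on $I$ and $\eta\to0$, we have $\tau=(B+o(1))\gamma$. The translates of $I$ are disjoint because $|I|=o(\tau)$, so $F\le2H\lambda$. Define
$$w(t)=G(t)F(t)+G(-t)F(-t).$$
This function is even, and $w_1\le w\le2H\lambda$.

We check (2). Since $F\ge0$, its Fourier coefficients are bounded by its mean. So for every real $m$,
$$\big|EF(m+\sigma Z)-(1-\eta/2)\big|\le2\sum_{n\ge1}e^{-2\pi^2n^2\sigma^2/\tau^2}.$$
Here $2\pi^2\sigma^2/\tau^2\sim(\sigma/B)^2\Omega^2$, so the right side is $o(\eta)$. Hence $EF(m+\sigma Z)\in[1-\eta,1]$ for all $m$, once $\alpha$ is small. Next,
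$$G(t)\varphi(t-\nu)=\int_0^\infty s_0^{-1}\varphi\{(t-x)/s_0\}\,\varphi(t-\nu)\,dx$$
is a positive combination of normal densities in $t$ with variance $\sigma^2$. Because $G(t)+G(-t)=1$, it follows that $(w*\varphi)(\nu)$ is an average of numbers of the form $EF(m+\sigma Z)$. So $w$ satisfies (2).

Finally, $\alpha\|w\|_\infty^2\to0$ and $E(w-w_1)(Z)\ge1-\eta-\alpha H^2\lambda^2\to1$. Lemma 3 supplies $\psi$. This proves (ii) and (iii).

**Step 5. Proposition 1.** Let $p_\nu$ be the probability that the $p$-value of $Z+\nu$ lies in the merged cell. Then
$$\mathrm{NRP}(\nu)=\frac1N+\frac{L-1}N\,p_\nu.$$
The merged cell corresponds to an interval of $|t|$ near $z$, of length $(\log2+o(1))/z$. So $\sup_\nu p_\nu\le\{\varphi(0)\log2+o(1)\}/z$. Since $\varphi(0)\log2<1/2$, the second term is at most $\epsilon/2$ for small $\alpha$. The first lies in $[\alpha-\epsilon,\alpha-\epsilon/2]$. Hence the test is in $\Gamma_{\alpha,\epsilon}$.

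On the $u$ scale the merged cell is $(L',2L']$, with $L'\asymp z$. For $(r_1,r_2)\in\mathcal T$, (12) and (13) give
$$\pi_g\ge c_\eta\,z^{2-R}\,\pi_{LR}.\tag{16}$$
This matches the upper bound of Step 2.

For the other two regions, note that the critical region contains that of the exact test of level $1/N$. That test has critical value $z+o(1)$, and $1/(N\alpha)\to1-\eta/2$. If $r_1+r_2<1$, Theorem 1 at level $1/N$ gives $\pi_g\ge(1-o(1))\cosh(ab)/N$. If $r_2>1$, the first cell and the monotonicity of $q_a$ give $\pi_g\ge(1-o(1))\beta(a)/(N\alpha)$. The case $r_1>1$ is symmetric. Comparison with the upper bound of Theorem 1 proves the proposition.

**Step 6. The lower bound in (i).** Every sequence of pairs $(\alpha,\epsilon)$ with $\alpha\to0$ has a subsequence of one of three kinds. If $\Omega$ is bounded, use (16) and the monotonicity of $\bar\pi_\epsilon$ in $\epsilon$. If $\Omega\to\infty$ and $\Omega/z\to0$, use (ii). If $\Omega/z$ is bounded away from zero, use $\bar\pi_\epsilon\ge\pi_*\ge\pi_{LR}$. In each case the ratio of the two sides of (i) stays away from zero. This proves the uniform bound. ∎

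## Appendix D. Proof of Theorem 4

Put $\ell(t)=\alpha/\{2\varphi(t)\}=|dt/du|$ and $n_a(t)=\varphi(t-a)+\varphi(t+a)$, so that $q_a=\ell n_a$. We have $n_a<1$, and the integral and variation of $n_a$ are bounded uniformly in $a$.

**Upper bound.** The integral in (9) equals $\int W(w-1)\,dt$, where $W=0$ for $t<0$ and
$$W=\begin{cases}\ell\,n_an_b,&0\le t\le z,\\ q_b(1)n_a+q_a(1)n_b-q_a(1)q_b(1)/\ell,&t>z.\end{cases}$$
On $[0,z]$, $\ell$ increases to $1/h(z)\le1/z$. On $(z,\infty)$, $1/\ell$ decreases from $h(z)\le z+1$ and has integral one. Since $q_a(1),q_b(1)\le1/z$, we get $\|W\|_1+V(W)\le C/z$, uniformly in $a,b$. Lemma 2(a) and Theorem 2 now give
$$\bar\pi_\epsilon\le\Pi_\alpha+\frac C{z\Omega}\le\bar\pi_0+\frac1{9z^2}+\frac C{z\Omega}.$$

**Lower bound.** Take $a=b=z$. On $[0,z]$ we have $\ell(t)\le\ell(z)e^{-z(z-t)/2}$, so
$$\bar\pi_0\le\Pi_\alpha=\pi_{LR}+\int_0^z\ell\,n_z^2\,dt\le\pi_{LR}+2/z^2.\tag{17}$$
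By monotonicity in $\epsilon$, it suffices to treat $\eta\le\eta_0$ for a small absolute constant $\eta_0\le1/2$.

Let $p$ be a smooth probability density supported in $[1,2]$, and put $\zeta(x)=\int p(\xi)\sin(\xi x)\,d\xi$. This is a Schwartz function with $|\zeta|\le1$ and $\int_0^\infty\zeta=\int p(\xi)\xi^{-1}d\xi\ge1/2$. With $\omega=\sqrt{2\log(1/\eta)}$ and $0<\delta\le1/8$, define the even function
$$w(t)=1-\eta/2+\delta\zeta\{\omega(t-z)\}+\delta\zeta\{\omega(-t-z)\}.$$
It takes values in $[1/2,3/2]$. Convolution with $\varphi$ multiplies a sinusoid of frequency at least $\omega$ by at most $e^{-\omega^2/2}=\eta$. So $w$ satisfies (2).

In the coordinates $(u,v)$, let
$$S=\{u\le\tfrac14,\ v\le w(u)\}\cup\{v\le\tfrac14,\ u\le w(v)\}.$$
The profile of $1_S$ equals $w$ for $u\le1/4$, and is at most $1/4$ elsewhere. Its expectation at $Z$ is at most $9\alpha/4$, because $S\subset(0,3/2]^2$. For $\alpha\le1/9$, Lemma 3 therefore applies to $\psi_1=(1-9\alpha)1_S$, with $ED(Z)\ge1/4$. Hence $\bar\pi_\epsilon\ge P(S)-9\alpha$, where $P$ denotes probability at $\mu=(z,z)$.

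Let $Q(v)=\int_0^vq_z$. Uniformly for $1/4\le v\le3/2$,
$$Q(v)-Q(1)=\varphi(0)(\log v)/z+O(z^{-2}).$$
By inclusion and exclusion,
$$\begin{aligned}P(S)-\pi_{LR}&=2\int_0^{1/4}\{Q(w(u))-Q(1)\}\,q_z(u)\,du-\{Q(1)-Q(\tfrac14)\}^2\\&=\frac{2\varphi(0)}z\int_0^\infty\log w(z+x)\,\varphi(x)\,dx+O(z^{-2}).\end{aligned}$$
In the last line $w$ is again a function of $t$. We extended the range of integration to $u\le1$, which adds probability $O(1/z)$, and dropped the negligible term $\varphi(t+z)$.

For $|y|\le1/2$ we have $\log(1+y)\ge y-y^2$. For $t\ge z\ge1$, both $\eta/2$ and the second $\zeta$ term in $w$ are $o(1/\omega)$ as $\eta\to0$, uniformly. Substituting $x'=\omega x$ in the remaining terms gives
$$\int_0^\infty\log w(z+x)\,\varphi(x)\,dx\ge\frac{\delta\varphi(0)/2-C\delta^2-o(1)}\omega.$$
Choose first $\delta$ and then $\eta_0$ small. Since $\omega\le\sqrt2\,\Omega$, the integral is at least $c/\Omega$. With (17), this proves the lower bound.

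For the last claim, recall that $z^2\sim2\log(1/\alpha)$. If $\epsilon\ge\alpha^{1+c_0}$, then $\Omega\le\sqrt{c_0}\,z$ for small $\alpha$. The terms $C/z^2$ are absorbed when $c_0$ is small enough. ∎
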